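# Adaptive Hypermutation Approximates Everywhere-Dense Min-UnCut Arbitrarily Well, and Hypermutation with a Constant Exponent Does Not

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Artificial immune systems (AISs) that adapt the exponent of a power-law hypermutation operator are known to outperform their static counterparts on a purpose-built function. We establish such a separation on a classical NP-hard problem, with an upper bound that covers a whole class of instances. On every Min-UnCut instance with $n$ vertices and minimum degree $\Omega(n)$, the Adaptive Fast (1+1) AIS with suitable instance-independent parameters finds a $(1+\varepsilon)$-approximation in $n^{O(1/\varepsilon^2)}$ expected evaluations, for every constant $\varepsilon\in(0,1]$. It finds an optimum in $n^{O(1)}2^{O(\sqrt{\mathrm{OPT}})}$ expected evaluations. The approximation guarantee extends to minimum degree $d\ge C\varepsilon^{-2}\ln^3 n$, for an absolute constant $C$, with runtime $\exp(O(n\ln n/(\varepsilon^2d)))$. In contrast, for every constant exponent, and for standard bit mutation with any rate $c/n$ with $c$ constant, there are an $\varepsilon_0>0$ and graphs of linear minimum degree on which the (1+1) AIS needs exponential time to find a $(1+\varepsilon_0)$-approximation, whatever its ageing threshold.

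## CCS CONCEPTS

• **Theory of computation** → **Theory of randomized search heuristics**; Approximation algorithms analysis.

## KEYWORDS

artificial immune systems, hypermutation, ageing, parameter adaptation, Min-UnCut, approximation schemes, runtime analysis

## 1 INTRODUCTION

A general purpose optimiser has to leave poor local optima, and it has to climb reliably once it has left them. These two tasks place different demands on mutation. Power-law operators flip $j$ bits with probability roughly proportional to $j^{-\beta}$, and with a small constant $\beta$ they cross fitness valleys much faster than standard bit mutation (SBM) [4, 9]. Artificial immune systems (AISs) have a second means of escape, the ageing operator, which discards solutions that have stopped improving. After such an escape, however, frequent multi-bit mutations may lead the search back to where it was stuck.

Corus, Oliveto and Yazdani [6] addressed this conflict with the Adaptive Fast (1+1) AIS. It flips single bits after every improvement and moves towards a heavy tail as failures accumulate. They proved it efficient on standard benchmarks, and they built a function, CliffWithBasin, on which every constant $\beta$ needs exponential time. Large gains from controlling the mutation rate have also been proved for other mechanisms, again on functions designed for the purpose [7, 21]. The performance of the adaptive AIS on classical combinatorial problems was left open in [6]. For the control of temperature, the corresponding step from designed functions to a classical problem was taken by Wegener [23].

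Arbitrarily good approximations of NP-hard problems are rarely proved for general purpose heuristics. The best known example is Number Partitioning [5, 24], where it suffices to place a bounded number of large items correctly. For cut problems, the usual guarantees are fixed ratios that follow from local optimality [13].

In this paper we study Min-UnCut, the problem of splitting a graph into two parts so that as few edges as possible remain uncut. Local optimality guarantees no finite ratio here, even when all degrees are linear. Nevertheless, we prove the following for the parameter ranges given in Section 2.2.

- The Adaptive Fast (1+1) AIS is a polynomial-time approximation scheme on all graphs of minimum degree $\Omega(n)$. For fixed $\varepsilon$, its runtime stays subexponential down to minimum degree $C\varepsilon^{-2}\ln^3n$ (Theorem 5).
- On graphs of minimum degree $\Omega(n)$, it finds an optimum in expected time $n^{O(1)}2^{O(\sqrt{\mathrm{OPT}})}$. In the proof, ageing finds the right basin of attraction and hypermutation makes the final jump (Theorem 6).
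- If $\beta$ is bounded by a constant, or SBM with rate $c/n$ is used, then some constant ratio requires exponential time on certain graphs of linear minimum degree. No ageing threshold prevents this (Theorem 9).

We know of no earlier guarantee of this kind for a general purpose heuristic on Min-UnCut. We do not claim that the AIS is faster than specialised algorithms. The lower bound also does not cover exponents that grow with $n$. Indeed, single-bit hillclimbing with restarts satisfies Theorem 5 as well. Adaptation allows an algorithm to have this guarantee and still use heavy tails when it stagnates.

## 2 PRELIMINARIES

We first describe the algorithms and the adaptive mechanism, and then the problem. Search points are written as $x\in\{-1,1\}^n$, and $n$ is sufficiently large throughout.

### 2.1 Algorithms from the Literature

Algorithm 1 is the (1+1) AIS with hybrid ageing and integer threshold $\tau\ge1$, as used in [6]. It maximises a function $f$.

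**Algorithm 1: (1+1) AIS.** Start from a uniformly random $x$ of age 0 and repeat the following steps.

1. Increase the age of $x$ by one.
2. Create $y$ by mutating $x$. Give $y$ age 0 if $f(y)>f(x)$, and the age of $x$ otherwise.
3. Independently for each of $x$ and $y$: if its age is at least $\tau$, replace it with probability $1/2$ by a uniformly random point of age 0.
4. Keep the fitter of the two points as the new $x$.

Ties in step 4 go to $y$ with a fixed probability, which may be 0 or 1. An iteration costs at most three evaluations. We call it a *restart* if both points are replaced.

A mutation draws a *strength* $j$ and flips a uniformly random set of $j$ bits. The two power-law operators of [6] draw $j\in\{1,\dots,n\}$ with probability proportional to

$$j^{-\beta}\qquad\text{or}\qquad \max\{\min\{j,n-j\},1\}^{-\beta}. \tag{1}$$

The second is called the symmetric operator. For $\beta\ge1$, both normalising sums lie between 1 and $2\ln n+3$. Randomised local search (RLS) always uses strength 1, has no ageing, and breaks ties like Algorithm 1.

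### 2.2 Adaptive Mechanism

The Adaptive Fast (1+1) AIS [6] sets $\beta:=\beta_{\max}=(\log_2 n)^2$ whenever the offspring is strictly fitter than its parent. Otherwise it sets

$$\beta:=\max\left\{\beta\left(1-\frac{\ln(\beta_{\max}/\beta_{\min})}{\rho}\right),\ \beta_{\min}\right\}.$$

Our upper bounds hold for both operators in (1). They assume

$$1\le\beta_{\min}\le2,\qquad \rho\ge100\,n\ln n,\qquad 2\rho\le\tau\le n^{O(1)}. \tag{2}$$

After $\rho$ consecutive failures we have $\beta=\beta_{\min}$. Since $1-t\ge e^{-2t}$ for $0\le t\le1/2$, we have $\beta\ge\beta_{\max}^{2/3}$ during the $\rho/6$ iterations that follow an improvement. We do not assume that a restart resets $\beta$.

The first lemma transfers results on RLS to the adaptive algorithm. From now on, $T:=7\lceil n\ln n\rceil$.

**Lemma 1.** *Let $f$ take at most $F$ values and satisfy $f(-x)=f(x)$. Consider the Adaptive Fast (1+1) AIS under (2).*

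*(a) From any state, the expected number of iterations until the next restart is at most $4F\tau$.*

*(b) Let $\mathcal T=-\mathcal T$ be a set of search points. If flipping the first bit of $x$ strictly lowers $f$, let $\varphi(x)$ be the probability that RLS started at $x$ is in $\mathcal T$ after $T$ steps. Otherwise let $\varphi(x)=0$. Let $\bar\varphi$ be the average of $\varphi$ over $\{-1,1\}^n$. After every restart, whatever the earlier history, with probability at least $\bar\varphi^2/n^2$ the algorithm makes an improvement and reaches $\mathcal T$ without any replacement in step 3.*

**Proof.** (a) Call an iteration *critical* if the parent has age at least $\tau$ and the offspring is not strictly fitter. The fitness does not decrease in other iterations, and any $\tau$ consecutive iterations contain an improvement or a critical iteration. Hence a critical iteration occurs within $F\tau$ iterations. It is a restart with probability $1/4$.

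(b) Write $x^*$ for $x$ with its first bit flipped. After a restart, the current point $x$ is one of two independent uniform points $X$ and $Y$. Thus $\varphi(x^*)\ge\varphi(X^*)\varphi(Y^*)$, and so $E[\varphi(x^*)]\ge\bar\varphi^2$. Whatever the value of $\beta$, the next offspring is $x^*$ with probability at least $1/(n(2\ln n+3))$. If $\varphi(x^*)>0$, this offspring is an improvement and resets both $\beta$ and the age.

During the next $2T\le\rho/6$ iterations, no point is replaced and $\beta\ge(\log_2n)^{4/3}$. Call a strength *basic* if its weight in (1) equals 1. In each of these iterations, a strength is non-basic with probability at most $n2^{-\beta}=n^{-\omega(1)}$. Conditional on being basic, its distribution does not depend on $\beta$. Every trajectory of the process that uses only basic strengths therefore keeps at least half of its probability.

For the first operator, that process is RLS. For the symmetric operator, the basic strengths are $1$, $n-1$ and $n$. Up to the sign of $x$, the first two perform an RLS step and the third does nothing. At least $T$ RLS steps are then made with probability at least $1/2$, independently of their outcomes. In both cases the total probability is at least $\bar\varphi^2/(4n(2\ln n+3))\ge\bar\varphi^2/n^2$. □

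### 2.3 The Min-UnCut Problem

We treat the signed version of the problem. An instance is a simple graph with $m$ edges, in which every edge $ij$ has a sign $A_{ij}=A_{ji}\in\{-1,1\}$. All other entries of the matrix $A$ are zero. A point $x$ *violates* the edge $ij$ if $x_ix_j\ne A_{ij}$. The number of violated edges is

$$U(x)=\sum_{ij\text{ an edge}}\frac{1-A_{ij}x_ix_j}{2}=\frac m2-\frac14\langle x,Ax\rangle .$$

The fitness is $f=-U$, and OPT is the minimum of $U$. Ordinary Min-UnCut has only negative signs. Complete signed graphs give correlation clustering with two clusters, and complete bipartite ones give the Gale–Berlekamp game.

We write $d_i$ for the degree of vertex $i$ and $d$ for the minimum degree. Instances are *everywhere-dense* if $d\ge\Delta n$ for a constant $\Delta>0$. Such instances can have very poor local optima. For example, join two positive cliques of size $n/2$ by a positive $(n/4)$-regular bipartite graph. Then $\mathrm{OPT}=0$, but giving the cliques opposite values is a strict local optimum that violates $n^2/8$ edges.

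On general graphs, semidefinite programming achieves ratio $O(\sqrt{\log n})$ [1], and a recent preprint reports NP-hardness for every constant ratio [20]. Sampling gives additive error $\varepsilon n^2$ in polynomial time [2, 19]. For Max-Cut with average degree $\bar d$, it gives additive error $\varepsilon m$ in time $2^{O(n\ln n/(\varepsilon^3\bar d))}$ [11]. Additive bounds give no ratio for Min-UnCut when OPT is small. Relative approximation schemes for everywhere-dense instances were designed in [3, 18], and relative guarantees in terms of the graph spectrum were obtained from semidefinite hierarchies in [15]. Complete signed graphs can be solved exactly in time $n^{O(1)}2^{O(\sqrt{\mathrm{OPT}})}$ [10].

The formula for $U$ extends it to a non-negative multilinear function on $[-1,1]^n$. We put $\|w\|_d:=\sum_id_i|w_i|$ and note that

$$U(y+w)=U(y)-\tfrac12\langle w,Ay\rangle-\tfrac14\langle w,Aw\rangle,\qquad |\langle w,Aw\rangle|\le\sum_id_iw_i^2. \tag{3}$$

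Suppose that two search points $x,x'$ differ exactly on the set $J$, and let $\partial J$ be the set of edges with exactly one end in $J$. Each of these edges is violated by one of the two points, so

$$U(x)+U(x')\ge|\partial J|. \tag{4}$$

We also use two concentration bounds.

- *Freedman's inequality* [12]. Let a martingale start at 0, have increments of absolute value at most $B$, and have conditional variances summing to at most $V$. Its final value exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2V+2B\lambda/3))$.
- *Hoeffding's inequality* [17]. Let $Y$ be the sum of $j$ values drawn, with or without replacement, from a population contained in an interval of length $R$. Then $E[e^{\theta(Y-EY)}]\le e^{\theta^2jR^2/8}$, and each tail at distance $\lambda$ from $EY$ has probability at most $e^{-2\lambda^2/(jR^2)}$.

## 3 HILLCLIMBING ANALYSIS

In this section we start RLS from a random point that is slightly biased towards an optimum $z$. Alongside the run we follow a fractional solution, which starts at $z$ and averages the best responses of the vertices over time. This device adapts the *fictitious cut* that Mathieu and Schudy [19] introduced to bound the additive error of a greedy algorithm. The amplification of a small initial bias by single flips was studied for ferromagnets on random graphs in [14].

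The key to a relative guarantee is part (a) of the next lemma, which bounds the speed of a fractional solution by its own cost. Part (b) is a form of the fragility argument of [18].

**Lemma 2.** *Let $y\in[-1,1]^n$.*

*(a) Let $v\in\mathbb R^n$ satisfy $|v_i-(Ay)_i|\le d_i/2$ for all $i$. Let $\sigma\in[-1,1]^n$ satisfy $\sigma_i=\operatorname{sign}v_i$ whenever $v_i\ne0$. Then $\|\sigma-y\|_d\le16\,U(y)$.*

*(b) Let $z$ be optimal, $d\ge1$ and $D=\|y-z\|_1/2$. If $U(y)\le2\,\mathrm{OPT}$ and $D\le d/2$, then $D\le6\,\mathrm{OPT}/d$.*

**Proof.** (a) Let $U_i=(d_i-y_i(Ay)_i)/2$, so that $\sum_iU_i=2U(y)$. It suffices to show $d_i|\sigma_i-y_i|\le8U_i$. If $y_i(Ay)_i\le d_i/2$, then $U_i\ge d_i/4$ and the claim holds. Otherwise $|(Ay)_i|>d_i/2$, and $y_i$, $(Ay)_i$ and $v_i$ have the same non-zero sign. Then $|\sigma_i-y_i|=1-|y_i|$, while $U_i\ge d_i(1-|y_i|)/2$.

(b) Round the coordinates of $y$ independently to $\pm1$, preserving their means, and let $J$ be the set on which the result differs from $z$. Then $E|J|=D$ and $E[|J|(|J|-1)]\le D^2$. Also $|\partial J|\ge d|J|-|J|(|J|-1)$. Taking expectations in (4) gives $3\,\mathrm{OPT}\ge D(d-D)\ge Dd/2$. □

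Fix an optimum $z$ and $\varepsilon\in(0,1]$, and assume

$$d\ge C\varepsilon^{-2}\ln^3n,\qquad\text{where } C:=(8\cdot5120)^2. \tag{5}$$

We have not optimised the constants. Put

$$\eta:=8\sqrt{\frac{\ln n}{d}},\qquad\delta:=\frac{320\,\eta}{\varepsilon}.$$

Then $1/n\le\eta\le\varepsilon/(5120\ln n)$ and $\delta\le1/2$. Let $\nu$ be the distribution on $\{-1,1\}^n$ with independent coordinates and mean $\delta z$. Let $x_0,x_1,\dots$ be a run of RLS with $x_0\sim\nu$.

Let $\sigma_{t,i}$ be the expected new value of bit $i$, given $x_t$ and given that $i$ is selected. It equals $\operatorname{sign}(Ax_t)_i$ whenever $(Ax_t)_i\ne0$. Therefore

$$\langle\sigma_t-y,Ax_t\rangle\ge0\quad\text{for all }y\in[-1,1]^n. \tag{6}$$

Define $s_0=\delta z$, $r_0=\delta$ and

$$s_{t+1}=\left(1-\tfrac1n\right)s_t+\tfrac1n\sigma_t,\qquad r_{t+1}=\left(1-\tfrac1n\right)r_t+\tfrac1n,\qquad y_t=\frac{s_t}{r_t}.$$

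The sequence $r_t$ increases from $\delta$ towards 1. Moreover, $y_0=z$ and

$$y_{t+1}=y_t+\lambda_t(\sigma_t-y_t),\qquad\text{where }\lambda_t:=\frac1{nr_{t+1}}\le1. \tag{7}$$

In particular, $y_t\in[-1,1]^n$. Let $\mathcal E_t$ be the event that $|(A(x_k-s_k))_i|\le\eta d_i$ for all $i$ and all $k\le t$.

**Lemma 3.** $\Pr(\mathcal E_T)\ge1-2/n$.

**Proof.** Let $\xi_t=x_t-s_t$ and $N_t=x_{t+1}-E[x_{t+1}\mid x_0,\dots,x_t]$. The conditional expectation is $(1-1/n)x_t+\sigma_t/n$, so $\xi_{t+1}=(1-1/n)\xi_t+N_t$. Hence

$$(A\xi_t)_i=\left(1-\tfrac1n\right)^t(A\xi_0)_i+\sum_{k<t}\left(1-\tfrac1n\right)^{t-1-k}(AN_k)_i .$$

Fix $i$ and $t$. The first term is a sum of $d_i$ independent centred variables, each bounded by 2 and of variance at most 1. An RLS step changes $(Ax)_i$ by at most 2, and only if it selects a neighbour of $i$. So $(AN_k)_i$ is bounded by 4 and has conditional variance at most $4d_i/n$.

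Summing the geometric series, we may apply Freedman's inequality with $B=4$ and $V=5d_i$. By (5), it gives $|(A\xi_t)_i|\le8\sqrt{d_i\ln n}\le\eta d_i$, except with probability $2n^{-4}$. A union bound over at most $n^3$ pairs $(i,t)$ completes the proof. □

**Theorem 4.** *Assume (5) and start RLS from $x_0\sim\nu$. With probability $1-O(n^{-1/2})$, both of the following hold.*

*(a) $U(x_T)\le(1+\varepsilon)\,\mathrm{OPT}$.*

*(b) If $\mathrm{OPT}\le d^2/100$, then $x_T$ is within Hamming distance $6\,\mathrm{OPT}/d$ of $z$.*

**Proof.** We first show that $y_t$ stays nearly optimal. We then show that the cost of $x_t$ catches up with it, and finally we bound the distance to $z$.

*The cost of $y_t$.* On $\mathcal E_t$ we have

$$\left|(Ax_t)_i/r_t-(Ay_t)_i\right|\le\eta d_i/r_t\le d_i/2 .$$

Lemma 2(a) with $v=Ax_t/r_t$ gives

$$\|\sigma_t-y_t\|_d\le16\,U(y_t). \tag{8}$$

By (6), we also have $\langle\sigma_t-y_t,Ay_t\rangle\ge-(\eta/r_t)\|\sigma_t-y_t\|_d$. Insert (7) into (3), and use $|\sigma_{t,i}-y_{t,i}|\le2$ and $\lambda_t\le\eta/r_t$. This yields

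$$U(y_{t+1})\le U(y_t)\left(1+\frac{8\lambda_t\eta}{r_t}+8\lambda_t^2\right)\le U(y_t)\left(1+\frac{16\eta}{nr_tr_{t+1}}\right).$$

If $r_t\le1/2$, then $1/(nr_tr_{t+1})\le2(1/r_t-1/r_{t+1})$. Otherwise $1/(nr_tr_{t+1})\le4/n$. These terms therefore sum, over $t<T$, to at most $2/\delta+32\ln n$. So for every $t\le T$, on $\mathcal E_t$,

$$U(y_t)\le\mathrm{OPT}\cdot e^{32\eta/\delta+512\eta\ln n}\le\mathrm{OPT}\cdot e^{\varepsilon/5}\le(1+\varepsilon/4)\,\mathrm{OPT}. \tag{9}$$

*The cost of $x_t$.* Let $n\ln n\le t\le T$ and assume $\mathcal E_t$. Put $w=y_t-x_t$. Since $1-r_t\le1/n\le\eta$, we have $|(Aw)_i|\le2\eta d_i$. Lemma 2(a) also applies with $y=x_t$ and $v=Ax_t$. Together with (8), it gives

$$\|w\|_d\le16\,(U(x_t)+U(y_t)). \tag{10}$$

If RLS selects vertex $i$, then $U$ decreases by $G_i=\frac12(\sigma_{t,i}-x_{t,i})(Ax_t)_i\ge0$. By (6), (3) and (10),

$$\sum_iG_i\ge\tfrac12\langle w,Ax_t\rangle=U(x_t)-U(y_t)-\tfrac14\langle w,Aw\rangle\ge(1-8\eta)U(x_t)-(1+8\eta)U(y_t).$$

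Let $Z_t=\max\{U(x_t)-(1+\varepsilon/2)\mathrm{OPT},0\}$ on $\mathcal E_t$, and $Z_t=0$ otherwise. By (9) and $\eta\le\varepsilon/100$, the last display implies $\sum_iG_i\ge Z_t/2$. Hence $\sum_i\min\{G_i,Z_t\}\ge Z_t/2$, and so

$$E[Z_{t+1}]\le\left(1-\tfrac1{2n}\right)E[Z_t].$$

At least $6n\ln n$ such steps are made before time $T$, so $E[Z_T]\le mn^{-3}\le1/(2n)$. If $\mathcal E_T$ holds and (a) fails, then $Z_T\ge\varepsilon/2$, because $U(x_T)$ and OPT are integers. By Markov's inequality, this has probability at most $1/(\varepsilon n)\le n^{-1/2}$. With Lemma 3, this proves that $\mathcal E_T$ and (a) hold with the claimed probability.

*The distance to $z$.* Assume $\mathcal E_T$, statement (a) and $\mathrm{OPT}\le d^2/100$. Let $D_t=\|y_t-z\|_1/2$, so $D_0=0$. By (7), (8) and (9), $D_{t+1}\le D_t+16\,\mathrm{OPT}/d$. If $D_t\le6\,\mathrm{OPT}/d$, it follows that $D_{t+1}\le d/2$, and then $D_{t+1}\le6\,\mathrm{OPT}/d$ by Lemma 2(b). By induction, this bound holds for $D_T$.

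By (10), $\|x_T-y_T\|_1/2\le32\,\mathrm{OPT}/d$. So $x_T$ is within distance $38\,\mathrm{OPT}/d\le d/2$ of $z$. One more application of Lemma 2(b) gives (b). □

## 4 INSTANCES WHERE ADAPTATION IS EFFECTIVE

Theorem 4 requires a biased start, whereas ageing produces uniform points. The bias is small enough for a uniform point to imitate it with useful probability. This leads to our main upper bound.

**Theorem 5.** *Let $\varepsilon\in(0,1]$. On every Min-UnCut instance with minimum degree $d\ge C\varepsilon^{-2}\ln^3n$, the Adaptive Fast (1+1) AIS with parameters (2) finds a point with at most $(1+\varepsilon)\,\mathrm{OPT}$ violated edges in*

$$\exp\left(O\left(\frac{n\ln n}{\varepsilon^2d}\right)\right)$$

*expected evaluations. For everywhere-dense instances and constant $\varepsilon$, this is $n^{O(1/\varepsilon^2)}$.*

**Proof.** Let $\mathcal T$ be the set of such points, and define $\varphi$ as in Lemma 1(b). Flipping the first bit of $x$ strictly lowers the fitness if and only if $x_1(Ax)_1>0$, where the subscript now denotes a coordinate. Fix a neighbour $k$ of vertex 1 and condition on all bits other than 1 and $k$. At least one of the four settings of these two bits makes $x_1(Ax)_1$ positive, and under $\nu$ each setting has probability at least $1/16$. Theorem 4 therefore gives $E_\nu[\varphi]\ge1/16-o(1)\ge1/20$.

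The density of $\nu$ with respect to the uniform distribution is $\prod_i(1+\delta z_ix_i)$. Its square has mean $(1+\delta^2)^n$. By the Cauchy–Schwarz inequality and $\varphi^2\le\varphi$,

$$\bar\varphi\ge\frac{(E_\nu[\varphi])^2}{(1+\delta^2)^n}\ge\frac{e^{-\delta^2n}}{400}. \tag{11}$$

By Lemma 1(b), the expected number of restarts before $\mathcal T$ is reached is $O(n^2e^{2\delta^2n})$. By Lemma 1(a), each takes $O(m\tau)=n^{O(1)}$ expected evaluations. The claim follows from $\delta^2n=O(n\ln n/(\varepsilon^2d))$ and $d\le n$. □

The algorithm is not told $\varepsilon$, so one run meets the bound for every admissible accuracy. We now use the heavy tail, which the algorithm reaches after $\rho$ failures, to remove the remaining error.

**Theorem 6.** *On everywhere-dense Min-UnCut instances, the Adaptive Fast (1+1) AIS with parameters (2) finds an optimum in an expected number of evaluations that is bounded both by $n^{O(1)}2^{O(\sqrt{\mathrm{OPT}})}$ and by $n^{O(1+\mathrm{OPT}/n)}$.*

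**Proof.** Suppose first that $\mathrm{OPT}>d^2/100=\Omega(n^2)$. A restart produces an optimum with probability at least $2^{-n}$, so Lemma 1(a) gives both bounds.

Now let $\mathrm{OPT}\le d^2/100$ and $k=\lfloor6\,\mathrm{OPT}/d\rfloor\le0.06\,d$. Let $\mathcal T$ consist of the points with $U\le2\,\mathrm{OPT}$ that are within distance $k$ of $z$ or of $-z$. We apply Theorem 4 with $\varepsilon=1$. The derivation of (11) holds for this set too. So, after each restart, the algorithm makes an improvement and reaches $\mathcal T$ with probability $n^{-O(1)}$.

From then on, the age equals the number of failures since the last improvement. As at most $m$ improvements are possible, an iteration with $\beta=\beta_{\min}$ occurs within $O(m\rho)$ iterations. No point is replaced before it, because $\tau\ge2\rho$.

We claim that the current point is still in $\mathcal T$ at that time with probability $1-o(1)$. Let $x\in\mathcal T$, and suppose that an offspring $y$ with $U(y)\le U(x)$ is created. Replacing $y$ by $-y$ if necessary, the flipped set $J$ is a uniformly random set of some size $j\le n/2$.

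- If $j\le d/4$, then $y$ is within distance $d/2$ of $z$ or of $-z$. Hence $y\in\mathcal T$ by Lemma 2(b).
- If $j>d/4$, then (4) requires $|\partial J|\le4\,\mathrm{OPT}\le d^2/25$, whereas $E|\partial J|\ge jd/2\ge d^2/8$. Exchanging one element of $J$ changes $|\partial J|$ by at most $2n$. The martingale that exposes the elements of $J$ one at a time thus has increments bounded by $2n$. By Freedman's inequality with $V=4jn^2$, the required deviation has probability $e^{-\Omega(n)}$.

A union bound over polynomially many iterations proves the claim.

In the iteration with $\beta=\beta_{\min}\le2$, a non-optimal parent in $\mathcal T$ is mutated into $z$ or $-z$ with probability at least $n^{-3}\binom nk^{-1}$. By Lemma 1(a), the expected runtime is $n^{O(1)}\binom nk$. Finally, $k=O(\mathrm{OPT}/n)$, and for $k\ge1$ we have $\binom nk\le n^k$ and $\binom nk\le(en/k)^k\le e^{2\sqrt{nk}}$. □

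## 5 INSTANCES WHERE BOUNDED EXPONENTS FAIL

In this section we show that Theorem 5 fails if small multi-bit mutations remain about as likely as single flips. Since $U(-x)=U(x)$, the strengths $j$ and $n-j$ have the same effect. For $0\le j\le n/2$, let $p_j$ be the probability that the strength is $j$ or $n-j$. We always represent an offspring by whichever of $\pm y$ results from flipping $j\le n/2$ bits.

**Definition 1.** *Let $\Lambda\ge2$ be an integer. An operator is $\Lambda$-mixed if $p_j\le\Lambda p_1$ for all $j\ge1$, and $p_j\ge p_1/\Lambda$ for some $j\in\{2,\dots,\Lambda\}$.*

Both operators in (1) with $1\le\beta\le\beta_0$ are $\Lambda$-mixed for $\Lambda\ge2^{\beta_0+1}$. SBM with rate $c/n$ is $\Lambda$-mixed for a constant $\Lambda$, because $p_1$ and $p_2$ converge to positive constants.

Fix $\Lambda$ and put $\omega=1/(100\Lambda)$. We choose a large integer $j_0\ge20/\omega$ and then small positive constants $\alpha,\gamma,\iota,\zeta,\theta$, **in this order**. Each is sufficiently large or small in terms of $\Lambda$ and its predecessors. We take $1/\alpha$ and $\alpha n$ to be integers.

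**Definition 2.** *The graph $G_n$ has vertex classes $V_a,V_g,V_h$ of size $\alpha n$ and $V_b$ of size $(1-3\alpha)n$. Let $M=|V_a||V_b|$. Edges are drawn independently, with one probability for each pair of classes, so that the expected numbers of edges are as follows.*

| $V_a$–$V_b$ | $V_a$–$V_g$ | $V_b$–$V_g$ | $V_g$–$V_h$ |
|---|---|---|---|
| $M$ | $\iota M$ | $\iota(1+\gamma/4)M$ | $\iota\gamma M$ |

*There are no other edges, and all signs are negative.*

Let $R$ be the unsigned adjacency matrix minus its expectation. A symmetric matrix whose entries on and above the diagonal are independent, centred and bounded has spectral norm $O(\sqrt n)$ with probability $1-o(1)$ [22, Section 4.4]. By Chernoff bounds, all degrees are $\Omega(n)$ with probability $1-o(1)$. We fix a graph $G_n$ with both properties.

For a search point $x$, let $a$ and $g$ be the means of $x$ on $V_a$ and $V_g$. Let $b$ and $h$ be the means of $-x$ on $V_b$ and $V_h$. We call $(a,b,g,h)$ the *profile* of $x$. Expanding the quadratic form gives

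$$U(x)=\frac m2-\frac M2H+\frac14\langle x,Rx\rangle,\qquad H:=ab+\iota g\left(b-a+\gamma\left(h+\frac b4\right)\right). \tag{12}$$

The last term of $U$ is $O(n^{3/2})$, and $|H-ab|\le3\iota$.

The best profiles are $\pm(1,1,1,1)$, and $(1,1,-1,-1)$ is a trap. Vertices of $V_a$ have much larger degree than those of $V_b$, so a small mutation that repairs one of them is accepted almost regardless of what else it flips. Multi-bit mutations therefore make $a$ grow faster than $b$. The lag $b<a$ drives $g$ to $-1$, and $h$ follows. Once the lag has vanished, $g$ and $h$ hold each other in place. The effect of heavy bits on the acceptance of multi-bit mutations also underlies the hard monotone functions of [8].

In what follows, $J$ is the flipped set, $j=|J|$, and $\Delta$ denotes the change from parent to offspring. One flip changes $na$, $ng$ or $nh$ by $2/\alpha$, or it changes $nb$ by $2/(1-3\alpha)\in[2,3]$. We call a mutation *exceptional* if

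$$\left|\Delta U+\tfrac M2\Delta H\right|>\tfrac M2\cdot\zeta j/n .$$

**Lemma 7.** *For any parent and any strength, a mutation is exceptional with probability $O(n^{-1/2})$, and it is never exceptional if $j$ exceeds a constant $j_1$. Let*

$$S:=n\big(b\,\Delta a+(a+\Delta a)\Delta b\big).$$

*A non-exceptional mutation strictly improves the fitness if $S>\gamma j$, and strictly worsens it if $S<-\gamma j$.*

**Proof.** By (12), $|\Delta U+\frac M2\Delta H|\le\sum_{i\in J}|(Rx)_i|+j\|R\|$. Since $\|Rx\|_2=O(n)$, the sum is always $O(\sqrt j\,n)$ and has expectation $O(j\sqrt n)$. The threshold for being exceptional is $\Theta(jn)$. This proves the first sentence, using Markov's inequality.

Next, $S=n\Delta(ab)$. All partial derivatives of $H-ab$ are at most $3\iota$ in absolute value, so $|n\Delta H-S|\le6\iota j/\alpha$. The rest follows from $6\iota/\alpha+\zeta\le\gamma$. □

Put $u=1-a$ and $v=1-b$. We call a vertex of $V_a\cup V_b$ *wrong* if flipping it increases $a$ or $b$, and *right* otherwise. The wrong vertices form a fraction $u/2$ of $V_a$ and $v/2$ of $V_b$. We will show that the following affine functions of the profile stay negative:

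$$\Phi_g=(1-\omega)u-v+\gamma\left(3(1+g)-\tfrac14\right),\qquad\Phi_h=(1-\omega)u-v+\gamma\left((1+h)-\tfrac14\right).$$

Note that

$$|a|,|b|\le2\gamma\quad\Longrightarrow\quad\Phi_g,\Phi_h\le-\omega+10\gamma\le-\omega/2. \tag{13}$$

We call a sampled point *typical* if each coordinate of its profile is within $\zeta$ of its expectation. For a uniform point this expectation is 0. For an offspring of given strength $j$, it is $1-2j/n$ times the profile of the parent. By Hoeffding's inequality, each sample is typical with probability $1-e^{-\Omega(n)}$.

An *elitist step* accepts a strictly fitter offspring, rejects a strictly worse one, and treats ties in any way.

**Lemma 8.** *Let $x$ satisfy $a\ge-\gamma$, $\Phi_g(x)<0$ and $\Phi_h(x)<0$. Let $\Phi\in\{\Phi_g,\Phi_h\}$ satisfy $\Phi(x)\ge-\gamma/8$, and let $y$ be created by a $\Lambda$-mixed operator.*

*(a) $E[e^{\theta n\Delta\Phi}]\le1$.*

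*(b) Let $X=n\Delta\Phi$ if an elitist step accepts $y$, and $X=0$ otherwise. Then $E[e^{\theta X}\mathbf 1\{y\text{ is typical}\}]\le1$.*

**Proof.** (a) Given $j$, the variable $n\Delta\Phi$ is a sum of $j$ values from $[-2/\alpha,2/\alpha]$, drawn without replacement. Its mean is $-2j(\Phi(x)-\Phi(0))$, where $\Phi(0)$ is the value at the zero profile. By (13), this mean is at most $-\omega j/2$. Hoeffding's inequality bounds the expectation by $\exp(-\theta\omega j/2+2\theta^2j/\alpha^2)\le1$.

(b) Let $(q,k)=(g,3)$ if $\Phi=\Phi_g$, and $(q,k)=(h,1)$ if $\Phi=\Phi_h$. Then

$$\Delta\Phi=-(1-\omega)\Delta a+\Delta b+\gamma k\,\Delta q .$$

From $\Phi(x)\ge-\gamma/8$ and $u\le1+\gamma$ we obtain

$$v\le(1-\omega)u+6\gamma\qquad\text{and}\qquad b\ge\omega/2. \tag{14}$$

We bound the drift in three ranges of $j$. Write $E_j[Y]$ for the expectation of $Y\cdot\mathbf 1\{y\text{ is accepted}\}$ given $j$. By Lemma 7, exceptional mutations contribute $o(p_1)$ to the total drift, so we ignore them until the end. In the rest of this proof, $O(\cdot)$ hides constants that depend only on $\Lambda$ and $j_0$.

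*Case $j=1$.* By Lemma 7 and (14), a flip in $V_a$ is accepted if and only if the vertex is wrong. So $E_1[n\Delta a]=u$. Clearly $E_1[n\Delta b]\le v$ and $E_1[n\Delta q]\le1-q$. If $\partial H/\partial q\le-\iota\gamma/4$, then a flip in $V_q$ has $|n\Delta H|\ge\iota\gamma/(2\alpha)>\zeta$. It is then accepted if and only if it lowers $q$, and so $E_1[n\Delta q]=-(1+q)$.

For $q=h$, the inequalities $\Phi_g<0\le\Phi_h+\gamma/8$ give $3(1+g)<17/8$. Hence $g<-1/4$ and $\partial H/\partial h=\iota\gamma g\le-\iota\gamma/4$.

For $q=g$, the inequality $\Phi_h<0$ gives

$$\partial H/\partial g=\iota\big(u-v+\gamma(h+b/4)\big)<\iota(\omega u-\gamma/2).$$

This is at most $-\iota\gamma/4$ unless $\gamma<4\omega u$. In that case we use the bound $1-q=-(1+q)+2$, at an extra cost of $6\gamma<24\omega u$. In all cases,

$$E_1[X]\le-(1-\omega)u+v-\gamma k(1+q)+24\omega u=-\Phi(x)-\frac\gamma4+24\omega u\le-\frac\gamma8+24\omega u. \tag{15}$$

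*Case $2\le j\le j_0$.* We treat the three terms of $\Delta\Phi$ in turn.

A flip in $V_a$ contributes at least $\omega/\alpha>4j_0$ in absolute value to $nb\,\Delta a$, whereas $|n\Delta b|\le3j_0$. So a mutation with exactly one vertex in $V_a$ is accepted if that vertex is wrong, and a mutation that meets $V_a$ only in right vertices is rejected. The former event has probability at least $(1-O(\alpha))j\alpha u/2$. All other mutations that meet $V_a$ contain two of its vertices, one of them wrong. They have probability $O(\alpha^2u)$ and satisfy $|n\Delta a|\le2j/\alpha$. Hence

$$E_j[n\Delta a]\ge ju-O(\alpha u).$$

Suppose that $J\subseteq V_b$, and score wrong vertices $+1$ and right vertices $-1$. The mean score in $J$ equals the average, over all pairs in $J$, of the mean score of the pair. It is therefore at most the fraction of pairs with two wrong vertices, and this fraction has expectation at most $(v/2)^2$. Since $\Pr(J\subseteq V_b)\le1-3\alpha$, these mutations contribute at most $jv^2/2$ to $E_j[n\Delta b]$. Any other mutation with $\Delta b>0$ contains a wrong vertex of $V_b$ and a vertex outside $V_b$, which has probability $O(\alpha v)$. By (14), $v\le1$ and $v^2\le u+6\gamma v$. Hence

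$$E_j[n\Delta b]\le ju/2+O(\alpha(u+\gamma)).$$

Now condition on a given vertex of $V_q$ being flipped. If $u<1/2$ and the other flipped vertices are all right vertices of $V_b$, then $S\le-1$ and the mutation is rejected. The conditional probability of acceptance is therefore $O(\alpha+u+v)$, a bound that is trivial for $u\ge1/2$. Summing over $V_q$ gives

$$\gamma k\,E_j[n\Delta q]\le6\gamma j\cdot O(\alpha+u+v)=O(\alpha(u+\gamma)).$$

Combining the three estimates, we get

$$E_j[X]\le-\left(\tfrac12-\omega\right)ju+O(\alpha(u+\gamma))\le-\frac u2+O(\alpha(u+\gamma)). \tag{16}$$

*Case $j>j_0$.* Here we consider typical offspring only, for which $a+\Delta a\ge-2\gamma$. Write $t^+=\max\{t,0\}$. Acceptance implies $S\ge-\gamma j$, and thus $-nb\,\Delta a\le(n\Delta b)^++7\gamma j$. By (14), an accepted offspring satisfies

$$X\le n\Delta b+\frac2\omega(n\Delta b)^++\frac{7\gamma j}\alpha\le\frac{7j}\omega. \tag{17}$$

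As $7\gamma\le\alpha^2$, the event $X>0$ requires $n\Delta b>-\alpha j$. Then $J$ contains at most $(1/2+\alpha)j$ right vertices of $V_b$. By (14), such vertices make up a fraction at least $(1-3\alpha)(1/2+\omega/4)\ge1/2+\omega/5$ of all vertices. By Hoeffding's inequality, $X>0$ has probability at most $e^{-\omega^2j/50}$. The same bound holds conditional on a given wrong vertex being flipped.

There are at most $(u+3\gamma)n$ wrong vertices, and each is flipped with probability $j/n$. If $J$ contains none of them, then $\Delta b\le0$, so $X\le7\gamma j/\alpha$ by (17). In that situation $X>0$ also requires more than half of $J$ to lie outside $V_b$, which has probability at most $2^j(3\alpha)^{j/2}$. Therefore

$$E_j[X^+\mathbf 1\{y\text{ is typical}\}]\le\frac{7j^2}\omega(u+3\gamma)e^{-\omega^2j/50}+\frac{7\gamma j}\alpha(12\alpha)^{j/2}. \tag{18}$$

*Combining the cases.* Let $\tilde X=X$ for $j\le j_0$, and $\tilde X=X^+\mathbf 1\{y\text{ is typical}\}$ for $j>j_0$. It suffices to prove $E[e^{\theta\tilde X}]\le1$.

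Weight the bounds (15), (16) and (18) by $p_j\le\Lambda p_1$. For $j_0$ large, the first terms of (18) sum to at most $p_1(u+\gamma)/(40\Lambda)$. For $\alpha$ small, the same bound holds for the second terms of (18) together with the error terms of (16). Some $j\in\{2,\dots,j_0\}$ has $p_j\ge p_1/\Lambda$. Hence

$$E[\tilde X]\le p_1\left(-\frac\gamma8+24\omega u-\frac u{2\Lambda}+\frac{u+\gamma}{20\Lambda}+o(1)\right)\le-\frac{\gamma p_1}{16}.$$

Finally, $|\tilde X|\le2j/\alpha$, and $\Pr(\tilde X\ne0\mid j)\le e^{-\omega^2j/50}$ for $j>\max\{j_0,j_1\}$. For $\theta\le\alpha\omega^2/200$, this gives $E[\tilde X^2e^{\theta|\tilde X|}]\le Kp_1$ with $K$ independent of $n$ and $\theta$. Using $e^t\le1+t+t^2e^{|t|}$, we conclude that

$$E[e^{\theta\tilde X}]\le1-\theta\gamma p_1/16+\theta^2Kp_1\le1 .$$

□

Part (a) of the lemma covers mutations that survive because ageing removes the parent, and part (b) covers all others. An exponential potential argument in the manner of Hajek [16] now gives the lower bound.

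**Theorem 9.** *For every $\Lambda$ there is an $\varepsilon_0>0$ such that the following holds on the everywhere-dense graphs $G_n$, which exist for infinitely many $n$. Let the (1+1) AIS use any threshold $\tau\in\mathbb N\cup\{\infty\}$ and, in each iteration, any $\Lambda$-mixed operator, possibly depending on the history. The probability that it samples a point with $U\le(1+\varepsilon_0)\,\mathrm{OPT}$ within $t$ iterations is at most $(t+1)e^{-\Omega(n)}$. In particular, the expected time to do so is $e^{\Omega(n)}$.*

**Proof.** Represent the current point by whichever of $\pm x$ has $a+b\ge0$. Stop the process as soon as a sample is not typical, or the current point has $\max\{\Phi_g,\Phi_h\}\ge0$.

We first show that no good point is sampled before the process stops. Among the vertices of $[-1,1]^4$, the function $H$ is maximised only at $\pm(1,1,1,1)$. Since $H$ is multilinear, these are its only maximisers in $[-1,1]^4$. The compact set of profiles with $a+b\ge0$ and $\Phi_g\le0$ contains neither of them, so on this set $H$ is below its maximum by a positive constant. By (12), all corresponding points have $U\ge\mathrm{OPT}+\Omega(n^2)>(1+\varepsilon_0)\,\mathrm{OPT}$, for a suitable $\varepsilon_0$. Every sampled point is at most as fit as the current point before or after its iteration, so the same bound holds for all samples.

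Next, the current point is always at least as fit as one of the uniform samples drawn so far. Before the process stops, (12) therefore gives $ab\ge-\zeta^2-6\iota-o(1)\ge-\gamma^2$. Together with $a+b\ge0$, this implies $a,b\ge-\gamma$.

Fix $\Phi\in\{\Phi_g,\Phi_h\}$, and put $\Psi=e^{\theta n\Phi}$ and $\mu=e^{-\theta\gamma n/16}$. Let $x$ be the current point before the process stops, and let $x'$ be the next one. We claim that

$$E\big[\Psi(x')\,\mathbf 1\{\text{all new samples are typical}\}\big]\le\Psi(x)+\mu. \tag{19}$$

If $x'$ comes from a typical uniform sample, then $\Psi(x')\le\mu$ by (13). A typical offspring has $a,b\ge-2\gamma$. If its sign has to be changed because $a+b<0$, then $|a|,|b|\le2\gamma$, and (13) gives $\Psi(x')\le\mu$ again. It remains to consider $x'=x$ and $x'=y$.

Suppose that $\Phi(x)<-\gamma/8$. A typical offspring satisfies

$$\Phi(y)\le\left(1-\tfrac{2j}n\right)\Phi(x)+\tfrac{2j}n\Phi(0)+3\zeta\le-\gamma/16 .$$

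So $\Psi(x')\le\mu$ in every case.

Suppose instead that $\Phi(x)\ge-\gamma/8$. Condition on whether the parent is replaced in step 3, which is independent of the mutation. If it is replaced, then $x'$ is the offspring or a uniform sample, and Lemma 8(a) gives (19). If it is not, then $x'$ is the result of an elitist step or a uniform sample, because a strictly fitter offspring is never replaced. In this case Lemma 8(b) gives (19).

Let $W_t$ be the value of $e^{\theta n\Phi_g}+e^{\theta n\Phi_h}$ for the stopped process at time $t$, with $W_t=0$ if it stopped because of a non-typical sample. By (13) and (19), $E[W_t]\le2(t+1)\mu$. If the process has stopped for the other reason, then $W_t\ge1$. So it stops within $t$ iterations with probability at most $2(t+1)\mu+(3t+1)e^{-\Omega(n)}$. □

Theorem 9 covers both power-law operators with any constant $\beta\ge1$, and the (1+1) EA with rate $c/n$, with or without ageing. It also covers every rule that adapts $\beta$ within a fixed interval $[1,\beta_0]$. It is therefore essential for Theorem 5 that $\beta_{\max}$ is unbounded. By that theorem, the Adaptive Fast (1+1) AIS reaches ratio $1+\varepsilon_0$ on the same graphs in expected polynomial time.

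## 6 CONCLUSION

We have shown that the adaptive AIS of [6] is an approximation scheme and a subexponential parameterised algorithm for everywhere-dense Min-UnCut, although it only compares fitness values. The approximation guarantee rests on its return to single flips after an improvement. Single flips give all vertices the same opportunity to move, so a faint bias left by a restart grows into a nearly optimal solution. Multi-bit mutations favour vertices of high degree, and on some graphs this defeats every constant exponent for exponentially long.

Several questions remain. The constant $\varepsilon_0$ in Theorem 9 is very small, and the exact worst-case ratio of each static operator is unknown. Specialised schemes for everywhere-dense instances have a polynomial degree that does not depend on $\varepsilon$ [18], and we have not shown this for the AIS. It would also be interesting to know which operators retain such guarantees for partitions into more than two parts.
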